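# The Held–Karp Bound Dominates the Semidefinite Programming Bound for the Symmetric Circulant Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk and Dobre compared four lower bounds for the symmetric circulant traveling salesman problem (SCTSP). They proved that the Van der Veen bound VdV lies between the 1-tree bound and the Held–Karp bound HK. They also conjectured that VdV = HK ≥ SDP/LP, where SDP/LP is the value of the semidefinite programming (SDP) relaxation of De Klerk, Pasechnik and Sotirov. Gutekunst and Williamson later proved the equality. We prove the remaining inequality for all SCTSP instances. More strongly, we show that every circulant matrix in the subtour polytope extends to a feasible solution of the SDP. Hence, on circulant instances, imposing the SDP constraints and the subtour elimination constraints together gives exactly the closed-form bound VdV. The proof rests on an explicit construction of SDP solutions from positive definite sequences.

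**Keywords:** semidefinite programming, traveling salesman problem, circulant matrices, positive definite functions

**AMS classification:** 90C22, 90C27

## 1 Introduction

In the symmetric circulant traveling salesman problem (SCTSP), the cities are the elements of $\mathbb Z_n$, and the distance between $u$ and $v$ depends only on $\pm(u-v)$. The problem arises in cutting wallpaper [3] and in designing reconfigurable networks [11].

De Klerk and Dobre [9] studied four lower bounds for it:

1. the bound SDP/LP, from the semidefinite relaxation of De Klerk, Pasechnik and Sotirov [10], which they reduced to a linear program in the circulant case;
2. the Held–Karp bound HK [2, 8];
3. the closed-form bound VdV of Van der Veen [12];
4. the 1-tree bound 1T.

They proved $1T\le VdV\le HK$, and their computations led them to conjecture that
$$VdV=HK\ge SDP/LP.$$
Gutekunst and Williamson [7] proved that $VdV=HK$. To our knowledge, the inequality has remained open.

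The corresponding inequality is false for general distance matrices. Although HK dominates the earlier SDP bound of Cvetković et al. (Goemans and Rendl [5]), the SDP of [10] cuts off points of the subtour polytope already for eight cities [10, Theorem 5].

We prove that this SDP never cuts off a *circulant* point of the subtour polytope (Theorem 10). This settles the conjecture. It also shows that, on circulant instances, the SDP constraints add nothing to any rotation-invariant convex relaxation that includes the Held–Karp constraints (Corollary 11).

The main task is to extend the Held–Karp solution found in [7] to a solution of the SDP. This cannot in general be done by averaging tours, since the shortest tour may cost almost $2\,HK$. Like the classical greedy path construction [4], we work along the chain of subgroups generated by the cheapest stripes, but we use positive definite sequences in place of paths. Explicit trigonometric solutions of this SDP were given earlier in [6], for instances with two clusters of cities. Two of our ingredients are standard in Fourier analysis: the Fejér kernel, and the autocorrelation of a sine window (cf. Bohman [1]).

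### Outline

Section 2 recalls the bounds and the results we cite. Section 3 contains the facts about positive definite sequences that we need, and Section 4 gives the inductive construction. The comparison of the bounds follows in Section 5, and Section 6 concludes.

### Notation and preliminaries

Throughout, $n\ge3$ and $d=\lfloor n/2\rfloor$. The identity and all-ones matrices are $I$ and $J$. The distance matrix $D$ is symmetric and circulant with zero diagonal. The edges $\{u,u+j\}$ form the *$j$-th stripe* and have cost $r_j\ge0$, for $j=1,\dots,d$.

A sequence $u$ on $\mathbb Z$ is *positive definite* if all finite matrices $(u(k-k'))$ are positive semidefinite. We use the following standard facts.

- Nonnegative combinations and products of positive definite sequences are positive definite.
- A sequence of period $N$ is positive definite if and only if it is a nonnegative combination of the characters of $\mathbb Z_N$.
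- A real, even, finitely supported sequence $u$ is positive definite if and only if $\widehat u(\theta):=\sum_k u(k)\cos k\theta$ is nonnegative. In that case the periodization $\sum_j\sigma^j u(k+jN)$ is positive definite for $\sigma=\pm1$.

Let $\Omega_N$ be the set of $N$-th roots of unity. Let $\mathcal P_N$ be the cone of functions on $\Omega_N$ of the form
$$\zeta\mapsto\sum_{x\in\mathbb Z_N}\nu(x)\zeta^x,\qquad \nu\ge0.$$
We call $\nu$ the measure of the function. The cone is closed under products. If $N\mid M$, restriction maps $\mathcal P_M$ to $\mathcal P_N$, by reducing the measure modulo $N$. Extension by zero maps $\mathcal P_N$ to $\mathcal P_M$, by spreading the measure uniformly over residue classes. The unit mass at $x$ is $\delta_x$.

## 2 Lower bounds for SCTSP

### 2.1 SDP/LP bound

The relaxation of [10] minimizes $\frac12\operatorname{trace}(DX^{(1)})$ over symmetric matrices $X^{(1)},\dots,X^{(d)}$ satisfying
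$$X^{(k)}\ge0,\qquad \sum_{k=1}^dX^{(k)}=J-I,\qquad I+\sum_{k=1}^d\cos\Big(\frac{2\pi ik}{n}\Big)X^{(k)}\succeq0\quad(i=1,\dots,d).\tag{1}$$
The distance matrices of any tour are feasible, with $X^{(1)}$ its adjacency matrix [10]. We denote the optimal value by $SDP/LP$. For circulant $D$ it equals the value of the linear program derived in [9].

### 2.2 Held–Karp bound (HK)

The *subtour polytope* $\mathcal H$ consists of the symmetric matrices $X$ with zero diagonal, entries in $[0,1]$ and row sums 2 that satisfy
$$\sum_{u\in\mathcal I,\ v\notin\mathcal I}X_{uv}\ge2\qquad(\emptyset\ne\mathcal I\subsetneq\mathbb Z_n).$$
The Held–Karp bound is $HK=\min_{X\in\mathcal H}\frac12\operatorname{trace}(DX)$. It is at least $1T$ for every instance [8].

### 2.3 Van der Veen bound (VdV)

List the stripes in order of nondecreasing cost. Keep only those that lower the greatest common divisor of $n$ and the stripes listed before. This gives integers $a_1,\dots,a_l$ and
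$$n=g_0>g_1>\dots>g_l=1,\qquad g_i=\gcd(g_{i-1},a_i).$$
Put $w_i=g_{i-1}-g_i$ for $i<l$, and $w_l=g_{l-1}$. Then $VdV=\sum_iw_ir_{a_i}$. Define
$$\mu^*=\sum_{i=1}^l\frac{w_i}{n}\,\frac{\delta_{a_i}+\delta_{-a_i}}2,\qquad X^*_{uv}=2\mu^*(u-v+n\mathbb Z).\tag{2}$$
The matrix $X^*$ is circulant, has row sums 2, and satisfies $\frac12\operatorname{trace}(DX^*)=VdV$.

**Theorem 1** (De Klerk and Dobre [9]; Gutekunst and Williamson [7]).

(a) *If the stripe costs are positive and distinct, then $VdV\le HK$* [9].

(b) *For every SCTSP instance, $X^*\in\mathcal H$ and $VdV=HK$. The supremum over SCTSP instances of the ratio of the optimal tour length to $HK$ is 2* [7].

## 3 Some positive definite sequences

### 3.1 Interpolation

For $m\ge1$ put
$$\Lambda_m(k,q)=\max\{0,\,1-|k/m-q|\},\qquad(\Lambda_mu)(k)=\sum_q\Lambda_m(k,q)u(q).$$
Thus $(\Lambda_mu)(k)$ is the piecewise linear interpolant of $u$ evaluated at $k/m$. It follows that $\Lambda_m\Lambda_{m'}=\Lambda_{mm'}$.

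The operator $\Lambda_m$ inserts $m-1$ zeros between consecutive terms and then convolves with a triangular sequence. Both steps preserve positive definiteness. For real, even, finitely supported $u$,
$$\widehat{\Lambda_mu}(\theta)=A_m(\theta)\,\widehat u(m\theta),\qquad A_m(\theta)=\frac{\sin^2(m\theta/2)}{m\sin^2(\theta/2)}.\tag{3}$$

### 3.2 A sequence with short support

Let $m\ge2$, let $\eta=\pi j/m$ for an integer $0<j<m$, and let $|\lambda|\le1$. Define
$$E_m^{\eta,\lambda}(k)=\Big(1-\frac{|k|}m\Big)\cos k\eta+\frac\lambda m\,\frac{\sin|k|\eta}{\sin\eta}\qquad(|k|<m),$$
and $E_m^{\eta,\lambda}(k)=0$ for $|k|\ge m$. Observe that
$$(-1)^kE_m^{\eta,\lambda}(k)=E_m^{\pi-\eta,-\lambda}(k).\tag{4}$$

**Lemma 2.** *The sequence $E_m^{\eta,\lambda}$ is positive definite. Its transform is $(1-(-1)^j\cos m\theta)\rho(\theta)$, where*
$$\rho(\theta)=\frac{(1+\lambda)(1-\cos\eta)(1+\cos\theta)+(1-\lambda)(1+\cos\eta)(1-\cos\theta)}{2m(\cos\theta-\cos\eta)^2}.$$
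*Both $\rho(\theta)$ and $\rho(\theta)\cos^2(\theta/2)$ are nondecreasing on $[0,\eta)$. If $j=1$ and $\lambda=1$, the transform is nonincreasing on $[0,\pi/m]$.*

*Proof.* By linearity we may take $\lambda=\pm1$. Let $b(t)=\sin(\eta(t+\frac12))$ if $\lambda=1$, and $b(t)=\cos(\eta(t+\frac12))$ if $\lambda=-1$. For $0\le k<m$,
$$2\sum_{t=0}^{m-1-k}b(t)b(t+k)=(m-k)\cos k\eta-\lambda\cos m\eta\,\frac{\sin(m-k)\eta}{\sin\eta}=mE_m^{\eta,\lambda}(k).$$
So the transform equals $\frac2m\big|\sum_{t=0}^{m-1}b(t)z^t\big|^2$ with $z=e^{\mathrm i\theta}$, and is nonnegative. Summing geometric series gives
$$\sum_{t=0}^{m-1}b(t)z^t=\frac{(1-(-1)^jz^m)\,b(0)\,(1+\lambda z)}{1-2z\cos\eta+z^2},$$
which yields the stated formula.

On $[0,\eta)$, the functions $1/(\cos\theta-\cos\eta)$ and $(1\pm\cos\theta)/(\cos\theta-\cos\eta)$ are nonnegative and increasing. This gives the two statements about $\rho$.

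Finally, if $j=\lambda=1$, then $b>0$ on $\{0,\dots,m-1\}$. The transform is then a nonnegative combination of the functions $\cos k\theta$ with $|k|<m$, each of which is nonincreasing on $[0,\pi/m]$. □

### 3.3 An inequality for transforms

The next definition describes the transforms that occur in our construction.

**Definition 3.** Let $s\ge1$ be odd and $h\ge4$ even. An even, nonnegative function $T$ is *$s$-mild* if
$$T(\varphi)\,\frac{\cos^2(\varphi/2)}{\cos^2(s\varphi/2)}$$
is nondecreasing on $[0,\pi/s)$. It is *$(h,s)$-admissible* if it is $s$-mild, or if
$$T(\varphi)=K(\varphi)\,\widehat E_h^{\,\pi j/h,\,\lambda}(s\varphi),\tag{5}$$
where $j$ is odd, $0<j<h$, $|\lambda|\le1$, and $K$ is $s$-mild and nonincreasing on $[0,\pi/s)$.

**Lemma 4.** *Let $m\ge3$ and $s\ge1$ be odd.*

(a) *Every $\widehat E_m^{\eta,\lambda}$ is $ms$-mild.*

(b) *If $T$ is $(h,s)$-admissible and $\chi\in\{0,\pi\}$, then $A_m(\varphi+\chi)T(m\varphi)$ is $(h,ms)$-admissible.*

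*Proof.* (a) The function to be tested is
$$\frac{1\pm\cos m\varphi}{\cos^2(m\varphi/2)}\cdot\rho(\varphi)\cos^2(\varphi/2)\cdot\frac{\cos^2(m\varphi/2)}{\cos^2(ms\varphi/2)}.$$
Each of the three factors is nonnegative and nondecreasing on $[0,\pi/(ms))\subseteq[0,\eta)$.

(b) On $[0,\pi/m)$ the function $A_m(\varphi+\chi)$ is nonincreasing, and
$$A_m(\varphi+\chi)\frac{\cos^2(\varphi/2)}{\cos^2(m\varphi/2)}=\begin{cases}\tan^2(m\varphi/2)\big/\big(m\tan^2(\varphi/2)\big)&\text{if }\chi=0,\\ 1/m&\text{if }\chi=\pi\end{cases}$$
is nondecreasing. Hence, if $K$ is $s$-mild, then $A_m(\varphi+\chi)K(m\varphi)$ is $ms$-mild. If $K$ is also nonincreasing on $[0,\pi/s)$, the new function is nonincreasing on $[0,\pi/(ms))$. This covers both forms of $T$. □

**Lemma 5.** *Let $T$ be $(h,s)$-admissible, let $\gamma=\pi/(hs)$, and let $0<\theta<\gamma$. With $t=\tan(\gamma/2)/\tan(\theta/2)$,*
$$6T(2\theta)+(t+1)T(\gamma+2\theta)\ge(t-1)T(\gamma-2\theta).\tag{6}$$

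*Proof.* Put $x=\theta/\gamma\in(0,1)$, $\tau=\pi/h$ and $U(z)=T(\gamma z)$. We must show that
$$6U(2x)+(t+1)U(1+2x)\ge(t-1)U(1-2x).$$

Since $\gamma\le\pi/4$ and $\sin(\theta/2)\ge x\sin(\gamma/2)$, we have
$$1<t\le\frac{1.06}x,\qquad t-1=\frac{\sin((\gamma-\theta)/2)}{\cos(\gamma/2)\sin(\theta/2)}\le\frac\gamma{\sin\gamma}\cdot\frac{1-x}x\le1.12\,\frac{1-x}x.\tag{7}$$
Let $R(v)=(1+v)/(1-v)$, and note that $R(v)^2\le R(2v)$ for $0\le v<\frac12$. Put $y=\tan(\pi/8)\tan(\pi x/4)$. Then $y\le0.42x$, and $y\le x/3$ when $x\le\frac14$. Moreover,
$$\frac{\cos(\pi(1+2x)/8)}{\cos(\pi(1-2x)/8)}=R(y)^{-1}.$$

Below, $P$ stands for some even, nonnegative function that is nondecreasing on $[0,3)$. In particular $P(1+2x)\ge P(1-2x)$. Since $h\ge4$, the ratio $\cos(\tau z/2)/\cos(\pi z/8)$ is nondecreasing on $[0,3)$. Consequently every $s$-mild function $K$ satisfies
$$K(\gamma z)=\cos^2(\pi z/8)P(z)\qquad(|z|<3).\tag{8}$$

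*Case 1: $T$ is $s$-mild, or has the form (5) with $j\ge3$.* By (8) and Lemma 2, $U(z)=W(z)\cos^2(\pi z/8)P(z)$, where $W(z)=1$ or $W(z)=1+\cos\pi z$. In both cases $W(1+2x)=W(1-2x)$. Therefore $U(1+2x)\ge R(y)^{-2}U(1-2x)$. By (7) we have $2y\le1/t$, so
$$R(y)^2\le R(2y)\le R(1/t)=\frac{t+1}{t-1}.$$
This proves (6), even without its first term.

*Case 2: $T$ has the form (5) with $j=1$.* Inequality (6) is linear in $T$, so we may take $\lambda=\pm1$. By Lemma 2, $U(z)$ is a positive multiple of
$$K(\gamma z)\,\frac{\cos^2(\pi z/2)\,(1+\lambda\cos\tau z)}{(\cos\tau z-\cos\tau)^2}.$$
Write $\operatorname{sinc}v=(\sin v)/v$. Then
$$\frac{\cos\tau z-\cos\tau}{1-z^2}=\frac{\tau^2}2\operatorname{sinc}\frac{\tau(1+z)}2\operatorname{sinc}\frac{\tau(1-z)}2 .$$
On $[-3,3]$ this function is positive, even and log-concave, so it is nonincreasing on $[0,3]$. Also $1+\cos\tau z=2\cos^2(\tau z/2)$ and $1-\cos\tau z=2\cos^2(\tau z/2)\tan^2(\tau z/2)$, where $\tan(\tau z/2)/z$ is increasing on $(0,3]$. Together with (8), this gives
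$$U(z)=\begin{cases}G(z)P(z)&\text{if }\lambda=1,\\ z^2G(z)P(z)&\text{if }\lambda=-1,\end{cases}\qquad G(z):=\frac{\cos^2(\pi z/2)\cos^4(\pi z/8)}{(1-z^2)^2}.$$
By the product formula for the cosine, $G$ is positive and decreasing on $[0,3)$, with $G(0)=1$.

Suppose first that $x\ge\frac14$. Then $2x\ge|1-2x|$, so
$$U(2x)\ge G(2x)\,\frac{U(1-2x)}{G(1-2x)}\ge G(2x)U(1-2x).$$
It suffices to show that $6G(2x)\ge t-1$. For $x\in[\frac{i-1}8,\frac i8]$, this follows from (7) and the table below.

| $i$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $6G(i/4)$ is at least | 3.84 | 2.69 | 1.67 | 0.91 | 0.42 | 0.166 |
| $1.12\,(9-i)/(i-1)$ is at most | 3.36 | 1.87 | 1.12 | 0.68 | 0.38 | 0.160 |

Now suppose that $x<\frac14$. Since $1-(1\pm2x)^2=\mp4x(1\pm x)$, we have
$$G(1+2x)=R(x)^{-2}R(y)^{-4}G(1-2x).$$

If $\lambda=-1$, it follows that
$$U(1+2x)\ge R(2x)^2R(x)^{-2}R(y)^{-4}U(1-2x)\ge U(1-2x),$$
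because $R(2x)\ge R(x)^2$ and $R(y)^2\le R(2y)\le R(x)$. This implies (6).

If $\lambda=1$, then $U$ is nonincreasing on $[0,1]$, by Lemma 2 and the assumption on $K$. Hence $U(2x)\ge U(1-2x)$. Further,
$$U(1+2x)\ge R(x)^{-2}R(y)^{-4}U(1-2x)\ge\Big(1-\frac{4x}{1+x}-\frac{8x}3\Big)U(1-2x).$$
By (7), $t+1\le1.06(1+x)/x$, so
$$(t+1)\Big(\frac{4x}{1+x}+\frac{8x}3\Big)\le1.06\Big(4+\frac{10}3\Big)<8.$$
The left side of (6) is therefore at least $(6+(t+1)-8)U(1-2x)=(t-1)U(1-2x)$. □

## 4 Deriving a feasible solution of the SDP

We will build solutions on $g_{l-1},g_{l-2},\dots,g_0=n$ cities in turn. At the stage with $N$ cities, a function $F(k,\cdot)$ plays the role of the Fourier transform of the displacement after $k$ steps of a random tour. To pass to an even multiple of $N$, we also need information about the displacement modulo $2N$. This is carried by a second function $S$.

For an even integer $L$ and $0\le k<L$, put
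$$C_L(k)=\begin{cases}1&\text{if }k\le L/2,\\ 1-\dfrac{k-1}{2L}&\text{if }k>L/2.\end{cases}$$

**Definition 6.** Let $N\ge3$. Let $\mu$ be a symmetric, finitely supported probability measure on $\mathbb Z$ with $\mu(N\mathbb Z)=0$, and write $\widehat\mu(\zeta)=\sum_x\mu(x)\zeta^x$. For a real function $\Phi$ on $\mathbb Z\times\Omega_{2N}$, set
$$F=\Phi\cdot\mathbf 1[\zeta^N=1],\qquad S=\Phi\cdot\mathbf 1[\zeta^N=-1].$$
We abbreviate $F(k,\cdot)$ to $F(k)$, and likewise for $S$ and $\Phi$. We call $\Phi$ an *$(N,\mu)$-system* if it satisfies (S1)–(S3) and is of type A or type B.

- **(S1)** $\Phi(k,\zeta)=\Phi(-k,\zeta)=\Phi(k,\bar\zeta)$, $\ \Phi(0,\zeta)=\Phi(k,1)=1$, and $\Phi(1,\zeta)=\widehat\mu(\zeta)$.
- **(S2)** Each sequence $\Phi(\cdot,\zeta)$ is positive definite.
- **(S3)** $F(k+N)=F(k)\in\mathcal P_{2N}$. If $N\nmid k$, the measure of $F(k)$ has no mass on multiples of $N$.

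*Type A.* For all $k$, $\Phi(k)\in\mathcal P_{2N}$ and $S(k+N)=\sigma S(k)$, where $\sigma\in\{\pm1\}$ is fixed.

*Type B.* There are an even $h\ge4$ and an odd $s\ge1$, with $L:=hs\le N/3$, such that:

- **(B1)** $S(k)=0$ for $|k|\ge L$;
- **(B2)** $F(k)+cS(k)\in\mathcal P_{2N}$ whenever $0\le k<L$ and $0\le c\le C_L(k)$;
- **(B3)** whenever $\zeta^N=-1$, the transform of $k\mapsto(-1)^kS(k,\zeta)$ is $(h,s)$-admissible.

We will repeatedly use the identity
$$F+cS=\Big(\frac{1+c}2+\frac{1-c}2\,\zeta^N\Big)\Phi.\tag{9}$$
It shows that $\Phi(k)\in\mathcal P_{2N}$ implies $F(k)+cS(k)\in\mathcal P_{2N}$ for all $|c|\le1$.

### 4.1 A multiplier for even indices

When $N$ is multiplied by an even number, $S$ becomes part of the new function $F$. It must then be made both periodic and compatible with nonnegativity, without changing the first step. The next lemma does this.

**Lemma 7.** *For every $(N,\mu)$-system there is an even function $\omega:\mathbb Z\to[-1,1]$, with $\omega(0)=\omega(1)=1$ and $\omega(2)\ge\frac12$, that has the following properties.*

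(a) *$F(q)+\omega(p)S(q)\in\mathcal P_{2N}$ whenever $|p-2q|\le1$.*

(b) *If $\zeta^N=-1$ and $u(q)=(-1)^qS(q,\zeta)$, then the product $v=\omega\cdot\Lambda_2u$ is positive definite. Moreover, $v$ either has period $2N$ or vanishes for $|p|\ge2N/3$.*

*Proof.* Define
$$\omega_\gamma(p)=\begin{cases}\cos(\gamma p/2)&\text{if $p$ is even},\\ \cos(\gamma p/2)/\cos(\gamma/2)&\text{if $p$ is odd}.\end{cases}$$
If $\gamma=\pi/N'$ for an integer $N'\ge2$, then $|\omega_\gamma|\le1$, because an odd $p$ is not a multiple of $2N'$.

*Type A.* Here $u(q+N)=\sigma(-1)^Nu(q)$. If $\sigma(-1)^N=1$, take $\omega=1$.

Otherwise take $\omega=\omega_\gamma$ with $\gamma=\pi/N$, so that $\omega(2)=\cos(\pi/N)\ge\frac12$. Part (a) follows from (9). The sequence $u$ is a nonnegative combination of sequences $e^{\mathrm i\varphi q}$, where $\varphi\in(-\pi,\pi]$ is an odd multiple of $\gamma$. Such a sequence contributes to $v$ the term
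$$\cos(\gamma p/2)\cdot e^{\mathrm i\varphi p/2}\cdot\begin{cases}1&\text{if $p$ is even},\\ \cos(\varphi/2)/\cos(\gamma/2)&\text{if $p$ is odd}.\end{cases}$$
Since $|\varphi|\ge\gamma$, the last factor is a positive definite sequence of period 2. The first two factors are positive definite, and both change sign under $p\mapsto p+2N$. This proves (b).

*Type B.* Take $\gamma=\pi/L$ and $\omega=(3+\omega_\gamma)/4$, which has values in $[\frac12,1]$.

For (a), by symmetry, (B1) and (B2), we need only consider $L/2<q<L$. Then $\gamma p/2\in[\pi/2,\pi]$, and so
$$\omega_\gamma(p)\le\cos(\gamma p/2)\le1-\frac pL\le1-\frac{2(q-1)}L .$$
Thus $\omega(p)\le C_L(q)$, and (B2) applies.

For (b), note that $v$ vanishes for $|p|\ge2L$. Put $T=\widehat u\ge0$. The sequence $\omega_\gamma\cdot\Lambda_2u$ is $\cos(\gamma p/2)$ times the sequence whose transform is $T(2\vartheta)\big(1+\cos\vartheta/\cos(\gamma/2)\big)$. For $0<\theta<\pi$ and $t=\tan(\gamma/2)/\tan(\theta/2)$, we have
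$$1-\frac{\cos(\theta\pm\gamma/2)}{\cos(\gamma/2)}=(1-\cos\theta)(1\pm t).$$
Evaluating the transforms at $\pi-\theta$ therefore gives
$$\widehat v(\pi-\theta)=\frac{1-\cos\theta}8\Big(6T(2\theta)+(1+t)T(2\theta+\gamma)+(1-t)T(2\theta-\gamma)\Big).$$
If $\theta\ge\gamma$, then $t\le1$ and all terms are nonnegative. If $\theta<\gamma$, the expression is nonnegative by (B3) and Lemma 5. Hence $\widehat v\ge0$. □

### 4.2 Adding a stripe

**Theorem 8.** *Suppose that an $(N,\mu)$-system exists. Let $M=mN$ with $m\ge2$, and let $a$ be an integer with $\gcd(a,M)=N$. Then an $(M,\mu')$-system exists for*
$$\mu'=\Big(1-\frac1m\Big)\frac{\delta_a+\delta_{-a}}2+\frac1m\,\mu.$$

*Proof.* Let $\Phi=F+S$ be the given system. Clearly $\mu'(M\mathbb Z)=0$. The new system $\Phi'=F'+S'$ will have the following type.

| $m$ | type of $\Phi$ | type of $\Phi'$ |
|---|---|---|
| odd | A, with sign $\sigma$ | A, with sign $\sigma'=\sigma$ |
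| odd | B, with parameters $(h,s)$ | B, with parameters $(h,ms)$ |
| $2$ | A or B | A, with sign $\sigma'=1$ |
| even, at least $4$ | A or B | B, with parameters $(m,1)$ |

In both rows that produce type B, the new value of $L$ is at most $M/3$.

*Step 1: definition of $\Phi'$.* For $\zeta\in\Omega_{2M}$, the number $\zeta^a$ is a $2m$-th root of unity. It equals $\pm1$ exactly when $\zeta\in\Omega_{2N}$. If $m$ is even, then $a/N$ is odd. In that case $\zeta^{ma}=\zeta^M$, and $\zeta^a=-1$ holds exactly when $\zeta^N=-1$.

We first define an auxiliary function $\Psi$ on $\mathbb Z\times\Omega_{2M}$. If $\zeta\notin\Omega_{2N}$, write $\zeta^a=e^{\pm\mathrm i\eta}$ with $0<\eta<\pi$, and set
$$\Psi(k,\zeta)=E_m^{\eta,\widehat\mu(\zeta)}(k).\tag{10}$$
If $\zeta\in\Omega_{2N}$ and $m$ is odd, set
$$\Psi(k,\zeta)=\sum_q\Lambda_m(k,q)\,\zeta^{(k-q)a}\,\Phi(q,\zeta).\tag{11}$$
If $\zeta\in\Omega_{2N}$ and $m$ is even, take $\omega$ from Lemma 7 and set
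$$\Psi(k,\zeta)=\sum_{p,q}\Lambda_{m/2}(k,p)\Lambda_2(p,q)\,\zeta^{(k-q)a}\big(F(q,\zeta)+\omega(p)S(q,\zeta)\big).\tag{12}$$

Each sequence $\Psi(\cdot,\zeta)$ is real, even and positive definite. Indeed:

- The sequences (10) are positive definite by Lemma 2. They vanish for $|k|\ge m$, and $m\le M/3$.
- If $\zeta^N=1$, both (11) and (12) equal $\Lambda_mF(\cdot,\zeta)$, which is positive definite and has period $M$.
- If $\zeta^N=-1$ and $m$ is odd, then $\zeta^M=-1$. The sequence (11) is obtained from $S(\cdot,\zeta)$ by interpolation and multiplication by characters, so it is positive definite. In type A it satisfies $\Psi(k+M,\zeta)=\sigma\Psi(k,\zeta)$, since $M-N$ is even. In type B it vanishes for $|k|\ge mL$.
- If $\zeta^N=-1$ and $m$ is even, then $\zeta^M=1$. The sequence (12) equals $(-1)^k(\Lambda_{m/2}v)(k)$, with $v$ as in Lemma 7(b). It is positive definite, and it either has period $M$ or vanishes for $|k|\ge M/3$.

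We obtain $\Phi'$ by periodizing some of the finitely supported sequences among these. If $\zeta^M=1$, replace such a sequence by $\sum_j\Psi(k+jM,\zeta)$. If $\zeta^M=-1$ and $\Phi'$ is to have type A, replace it by $\sum_j(\sigma')^j\Psi(k+jM,\zeta)$. Leave all other sequences unchanged.

Then $\Phi'(k)=\Psi(k)$ for $|k|\le M/2$. Conditions (S2) and (B1), the symmetries in (S1), and all required periodicities now hold. It suffices to check the conditions involving $\mathcal P_{2M}$ for $0\le k\le M/2$. For type A, this uses the fact that $\Phi'(k+M)$ is either $\Phi'(k)$ or $\zeta^M\Phi'(k)$.

*Step 2: the range $0\le k<m$.* Let $Y_k=\{-(k-1),-(k-3),\dots,k-1\}$, with $Y_0=\emptyset$. Then $\sum_{y\in Y_k}e^{\mathrm iy\eta}=\sin k\eta/\sin\eta$. In this range, (11) and (12) involve only $q\in\{0,1\}$ and $p\in\{0,1,2\}$. So for all $\zeta\in\Omega_{2M}$,
$$\Phi'(k,\zeta)=\Big(1-\frac km\Big)\frac{\zeta^{ka}+\zeta^{-ka}}2+\widehat\mu(\zeta)\Big(\frac1m\sum_{y\in Y_k}\zeta^{ya}-(-1)^{k-1}\kappa_k\mathbf 1[\zeta^a=-1]\Big),\tag{13}$$
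where $\kappa_k=0$ for odd $m$, and
$$\kappa_k=(1-\omega(2))\max\{0,\,2k/m-1\}\quad\text{for even }m.$$
Since $\kappa_0=\kappa_1=0$, this gives $\Phi'(0)=1$ and $\Phi'(1)=\widehat{\mu'}$. Also $\Phi'(k,1)=1$ for every $k$, by interpolation. Thus (S1) holds.

If $\kappa_k=0$, then (13) shows that $\Phi'(k)\in\mathcal P_{2M}$, and (9) gives all the required nonnegativity conditions for this $k$. This covers odd $m$, the case $m=2$, and all $k\le m/2$.

Now let $m\ge4$ be even and $m/2<k<m$. Let $b$ be the indicator function of $Y_k$ modulo $2m$. We use (9), the equality $\zeta^M=\zeta^{ma}$, and
$$\mathbf 1[\zeta^a=-1]=\frac1{2m}\sum_{y\in\mathbb Z_{2m}}(-1)^y\zeta^{ya}.$$
For $0\le c\le1$, the second summand of (13) contributes to $F'(k)+cS'(k)$ the function
$$\frac{\widehat\mu(\zeta)}{2m}\sum_{y\in\mathbb Z_{2m}}\beta(y)\zeta^{ya},\qquad\beta(y)=(1+c)b(y)+(1-c)b(y+m)-(-1)^{y+k-1}\kappa_k.$$
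If $y\equiv k\pmod2$, then $\beta(y)=\kappa_k\ge0$. If $y\equiv k-1\pmod2$, then one of $y$ and $y+m$ has a representative modulo $2m$ in $[-m/2,m/2]$, and this representative lies in $Y_k$. So $\beta(y)\ge1-c-\kappa_k$. Since $\omega(2)\ge\frac12$ and $k\le m-1$,
$$\kappa_k\le\frac km-\frac12\le\frac{k-1}{2m}=1-C_m(k).$$
Hence $\beta\ge0$ whenever $0\le c\le C_m(k)$. The contribution of the first summand of (13) also lies in $\mathcal P_{2M}$. This proves (B2) and, for $c=0$, that $F'(k)\in\mathcal P_{2M}$.

Finally, let $m$ be arbitrary and $0<k<m$. The numbers $\pm ka$ are not multiples of $M$. The second summand of (13) comes from a signed measure with no mass on multiples of $N$, because $\mu(N\mathbb Z)=0$ and $N\mid a$. So the measure of $F'(k)$ has no mass on multiples of $M$.

*Step 3: the range $m\le k\le M/2$.* Here $\Phi'(k)$ vanishes outside $\Omega_{2N}$.

If $m$ is even, then $S'(k)=0$, and $F'(k)=\Phi'(k)\in\mathcal P_{2M}$ by (12) and Lemma 7(a).

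If $m$ is odd, then $F'(k)+cS'(k)$ is the extension by zero of
$$\sum_q\Lambda_m(k,q)\,\zeta^{(k-q)a}\big(F(q)+cS(q)\big).$$
This lies in $\mathcal P_{2N}$ for $c=0$, and also for $c=1$ in type A. In type B, let $k<mL$ and $0\le c\le C_{mL}(k)$. Each $q$ that occurs satisfies $k-1\ge m(q-1)$. It follows that either $q\ge L$ and $S(q)=0$, or $C_{mL}(k)\le C_L(q)$. So every term lies in $\mathcal P_{2N}$, and (B2) holds.

For either parity of $m$, the restriction of $F'(k)$ to $\Omega_N$ is a convex combination of functions $F(q)$ with $1\le q\le\lceil N/2\rceil\le N-1$. The nonnegative measure of $F'(k)$ therefore has no mass on multiples of $N$, and hence none on multiples of $M$. This completes the proof of (S3).

*Step 4: condition (B3).* Suppose that $\Phi'$ is to have type B, and let $\zeta^M=-1$.

If $m$ is even, then $\zeta^{ma}=-1$. So (10) applies, with $\eta$ an odd multiple of $\pi/m$. Since $\pi-\eta$ is also an odd multiple of $\pi/m$, (4) shows that the transform in (B3) has the form (5) with $K=1$.

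If $m$ is odd and $\zeta\notin\Omega_{2N}$, then (B3) follows from (4) and Lemma 4(a).

If $m$ is odd and $\zeta\in\Omega_{2N}$, put $u(q)=(-1)^qS(q,\zeta)$, and choose $\chi\in\{0,\pi\}$ with $e^{\mathrm i\chi}=-\zeta^a$. By (11),
$$(-1)^kS'(k,\zeta)=\sum_q\Lambda_m(k,q)e^{\mathrm i\chi(k-q)}u(q).$$
By (3), and because $m+1$ is even, the transform of this sequence is $A_m(\varphi+\chi)\widehat u(m\varphi)$. Lemma 4(b) now gives (B3). □

## 5 A theoretical comparison between bounds

We first extend the matrix $X^*$ of (2).

**Theorem 9.** *For every SCTSP instance, the constraints (1) have a solution consisting of circulant matrices with $X^{(1)}=X^*$.*

*Proof.* Suppose first that $g_{l-1}\ge3$. Put $N=g_{l-1}$ and $\mu=(\delta_{a_l}+\delta_{-a_l})/2$. Since $\gcd(a_l,N)=1$, the function $\Phi(k,\zeta)=\operatorname{Re}\zeta^{ka_l}$ is an $(N,\mu)$-system of type A, with $\sigma=(-1)^{a_l}$.

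Apply Theorem 8 with $(N,M,a)=(g_i,g_{i-1},a_i)$ for $i=l-1,\dots,1$. In the final measure, stripe $a_i$ has weight
$$\frac{g_{i-1}}n\Big(1-\frac{g_i}{g_{i-1}}\Big)=\frac{w_i}n\qquad(i<l),$$
and stripe $a_l$ has weight $g_{l-1}/n$. So we obtain an $(n,\mu^*)$-system.

Let $f_k$ be the probability measure on $\mathbb Z_n$ whose transform is the restriction of $F(k)$ to $\Omega_n$. Let $Q_k$ be the circulant matrix with entries $f_k(u-v)$. By (S1) and (S3), $Q_k$ is symmetric and doubly stochastic, $Q_0=I$, $2Q_1=X^*$, and $Q_{n-k}=Q_k$. Moreover, $Q_k$ has zero diagonal for $0<k<n$.

The eigenvalues of $Q_k$ are the numbers $F(k,\zeta)$, $\zeta\in\Omega_n$, with eigenvectors that do not depend on $k$. Each sequence $F(\cdot,\zeta)$ is positive definite with period $n$. Therefore
$$\sum_{k=0}^{n-1}\cos\Big(\frac{2\pi ik}n\Big)Q_k\succeq0\qquad(i=0,\dots,d).$$
For $i=0$, this matrix is positive semidefinite with unit diagonal, so its entries are at most 1. Its row sums are $n$, so it equals $J$. Thus (1) is satisfied by $X^{(k)}=2Q_k$ for $k<n/2$, together with $X^{(n/2)}=Q_{n/2}$ if $n$ is even.

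It remains to treat $g_{l-1}=2$, where an actual tour suffices. We use the greedy path of Bach, Luby and Goldwasser (see [4]). Let $\Pi_0$ be the single vertex 0. For $1\le i<l$, form $\Pi_i$ by joining $g_{i-1}/g_i$ successive translates of $\Pi_{i-1}$ with steps $+a_i$. These translates lie in distinct cosets of $g_{i-1}\mathbb Z_n$, so $\Pi_i$ is a Hamiltonian path of $g_i\mathbb Z_n$. It has $(g_{j-1}-g_j)/g_i$ edges in stripe $a_j$, for each $j\le i$.

Join corresponding ends of $\Pi_{l-1}$ and $\Pi_{l-1}+a_l$. The result is a tour with exactly $w_j$ edges in stripe $a_j$, for every $j$. Averaging its distance matrices over all rotations of $\mathbb Z_n$ gives a circulant solution of (1) with $X^{(1)}=X^*$. □

**Theorem 10.** *Let $n\ge3$. Every circulant matrix $X\in\mathcal H$ extends to a solution of (1) consisting of circulant matrices, with $X^{(1)}=X$. Moreover, every SCTSP instance satisfies*
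$$\max\{SDP/LP,\ 1T\}\le VdV=HK.$$

*Proof.* Theorem 9 gives $SDP/LP\le VdV$. The rest of the display follows from Theorem 1(b) and $1T\le HK$.

Let $\mathcal S$ be the set of matrices $X^{(1)}$ with row sums 2 that occur in circulant solutions of (1). This set is nonempty, compact and convex. Suppose that some circulant $X\in\mathcal H$ lies outside $\mathcal S$. By separation, there is a symmetric circulant matrix $D$ with zero diagonal such that
$$\operatorname{trace}(DX)<\min_{Y\in\mathcal S}\operatorname{trace}(DY).$$
Adding a multiple of $J-I$ to $D$ changes both sides by the same amount, and a sufficiently small perturbation preserves the strict inequality. So we may assume that the stripe costs are positive and distinct. For this $D$, Theorem 9 and Theorem 1(a) give
$$HK\le\tfrac12\operatorname{trace}(DX)<\tfrac12\operatorname{trace}(DX^*)=VdV\le HK,$$
a contradiction. □

**Corollary 11.** *Let $\mathcal R\subseteq\mathcal H$ be nonempty, closed, convex and invariant under rotations of $\mathbb Z_n$, and let $D$ be an SCTSP distance matrix. The minimum of $\frac12\operatorname{trace}(DX)$ over $\mathcal R$ does not change if $X$ is also required to extend to a solution of (1).*

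*In particular, the SDP with all subtour elimination constraints added has value exactly $VdV$, and its integrality gap over SCTSP instances is exactly 2.*

*Proof.* Average a minimizer over all rotations. The result is a circulant minimizer in $\mathcal R$, and it extends by Theorem 10. For the last statement, take $\mathcal R=\mathcal H$ and apply Theorem 1(b). □

De Klerk and Dobre observed numerically that adding the subtour constraints to their linear program never improved on HK. Corollary 11 shows that this is so for every SCTSP instance. The corollary also applies when $\mathcal R$ is obtained from $\mathcal H$ by adding, for example, all comb inequalities.

The quadratic assignment relaxation of Zhao et al. [13], applied to the TSP, has the same value as the SDP (1) by [10, Theorem 3]. So it too is at most $VdV$ on circulant instances.

The inequality $SDP/LP\le HK$ can be far from tight. For even $n\ge4$, give the even stripes cost 0 and the odd stripes cost 1. This is the instance of [6], up to relabeling. It has $HK=2$, while $SDP/LP\le\pi^2/n$ by [6, Theorem 3.1].

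## 6 Summary and concluding remarks

We have shown that the SDP relaxation of De Klerk, Pasechnik and Sotirov admits every circulant point of the subtour polytope. Together with the theorem of Gutekunst and Williamson, this proves the whole conjecture $VdV=HK\ge SDP/LP$ of De Klerk and Dobre. The Van der Veen bound is thus always the best of the four bounds for SCTSP, and imposing the SDP and Held–Karp constraints together does not improve on it.

Our proof is specific to cyclic groups. It keeps track of a single double cover, $\mathbb Z_{2N}\to\mathbb Z_N$, at each stage. We do not know whether Theorem 10 holds for matrices invariant under translations of an arbitrary finite abelian group, or under an arbitrary transitive permutation group.
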